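# Sharp Limits for Quantile-Based Estimation of the Tail Parameter of the Fractional Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return times of the fractional Poisson process are Mittag-Leffler distributed with a tail parameter $\beta$, where $\beta=1$ gives the ordinary Poisson process. Mendel and Fried (2025) estimate $\beta$ from five sample quantiles and find in simulations that the efficiency collapses at $\beta=1$. We determine how much any choice of quantiles, combined in any way, can achieve. Consider $n$ independent return times with $\beta\in[1/2,1]$ and unknown scale. The best estimator based on $r\ge2$ preassigned order statistics exceeds the locally optimal mean squared error of the full sample by a worst-case factor of exact order $(n/\log\log n)^{1/(2r-1)}$, uniformly in $r$. Hence order $\log n$ preassigned quantiles are necessary and sufficient for a bounded loss. Three quantiles suffice if the rank of the third may depend on the values of the first two. We also study the best asymptotic relative efficiency that $r$ fixed quantiles guarantee for all $\beta\in[1/2,1-\eta]$. If $\eta\to0$ and $r/\log(1/\eta)\to\kappa$, it converges to $2/(1+e^{1/(2\kappa)})$.

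## 1 Introduction

The fractional Poisson process (FPP) of Repin and Saichev (2000) and Laskin (2003) is a renewal process with Mittag-Leffler return times. It serves as a model for clustered events, such as vorticity extremes (Blender et al., 2015). The strength of the clustering is measured by the distance of the tail parameter $\beta$ from one. Estimators have been built from fractional moments (Kozubowski, 2001), logarithmic moments (Cahoy, 2013) and the empirical Laplace transform (Dhull and Kumar, 2026).

Mendel and Fried (2025) introduced a fast quantile-based (QB) estimator, which fits the distribution function at $r$ sample quantiles. After comparing 3125 combinations of five quantiles, they report a median efficiency of 0.76 for $\beta$ relative to maximum likelihood. The efficiency decreases in $\beta$, however, and is below 0.05 at $\beta=1$. This boundary matters in their application, where many summer estimates are close or equal to one. Their study leaves open whether other quantiles, more quantiles or a better fitting criterion would remove the loss.

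The classical theory of optimal spacings selects quantiles for a distribution of given shape (Ogawa, 1951; Eubank, 1981). For the generalized extreme value family, Lin et al. (2024) approach the Cramér-Rao bound by increasing the number of quantiles. For stable laws, Barker and Kordzakhia (n.d.) optimize the levels of the estimator of McCulloch (1986) at selected parameter values and define a two-step version. Wang and Gao (2026) use dyadic quantiles for instance-optimal estimation of a location parameter. Our problem is different because the informative quantile level tends to zero as $\beta\to1$, while the Fisher information diverges. The analogous divergence for stable laws near the normal distribution is due to DuMouchel and to Nagaev and Shkol'nik; see Matsui (2005).

We prove a lower bound for all estimators based on $r$ preassigned order statistics and construct an estimator that attains it up to a constant factor. For five quantiles, the unavoidable loss over $\beta\in[1/2,1]$ has order $(n/\log\log n)^{1/9}$, even if the levels are tuned to the sample size. One data-dependent choice of rank reduces the loss to a constant. We are not aware of earlier lower bounds for quantile-based estimation in this model.

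Section 2 defines the loss and describes our estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are given in the appendix.

## 2 Methodology

Let $X_1,\dots,X_n$ be independent with survival function $S_\varepsilon(x/\sigma)$, where

$$S_\varepsilon(x)=E_\beta(-x^\beta)=\sum_{j\ge0}\frac{(-x^\beta)^j}{\Gamma(1+\beta j)},\qquad \varepsilon=1-\beta\in[0,\tfrac12],\quad \sigma>0 .$$

Both parameters are unknown, and we estimate $\varepsilon$. The $k$-th largest observation $X_{[k]}$ has *rank* $k$ and *level* $k/n$, so levels are upper tail probabilities.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ exceeds an absolute constant. We write $x\asymp y$ for $cy\le x\le Cy$, and

$$L=\log(1/\varepsilon),\qquad m=\varepsilon/L,\qquad \varepsilon_*=(\log n)/n .$$

### 2.1 Measuring the Loss Caused by Selecting Quantiles

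The attainable accuracy depends strongly on $\varepsilon$. We therefore compare the mean squared error (MSE) with

$$v_n(\varepsilon)=\frac{\bar\varepsilon\log(1/\bar\varepsilon)}{n},\qquad \bar\varepsilon=\max(\varepsilon,\varepsilon_*).$$

This has order $1/n$ for fixed $\beta<1$ and order $(\log n)^2/n^2$ at $\beta=1$.

**Proposition 1.** *Let $\varepsilon\in[\varepsilon_*,1/2]$. Every estimator based on the full sample has MSE at least $c\,v_n(\varepsilon)$ at some parameter in $[\varepsilon/2,\varepsilon]$, even if $\sigma$ is known.*

By Theorem 2 below, a single estimator has MSE at most $Cv_n$ everywhere. Thus $v_n$ is the local minimax rate of the full sample. We define the *loss* of an estimator $T$ as

$$\mathcal L_n(T)=\sup_{\varepsilon\in[0,1/2],\ \sigma>0}\frac{\mathrm E_{\varepsilon,\sigma}(T-\varepsilon)^2}{v_n(\varepsilon)} .$$

Let $R_n(r)$ be the infimum of $\mathcal L_n(T)$ over all nonrandom ranks $k_1,\dots,k_r$, which may depend on $n$, and all measurable functions $T$ of $X_{[k_1]},\dots,X_{[k_r]}$.

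### 2.2 A Two-Step Quantile Estimator

Let $M_\varepsilon$ be the median of $S_\varepsilon$, and put

$$G_\varepsilon(y)=S_\varepsilon(M_\varepsilon y),\qquad Y_k=X_{[k]}/X_{[\lceil n/2\rceil]} .$$

For $y$ above an absolute constant $y_0$, the value $G_\varepsilon(y)$ is strictly increasing in $\varepsilon$ (Section A.3). We match the median and one further quantile by setting

$$\hat\varepsilon_k=\underset{s\in[0,1/2]}{\operatorname{argmin}}\ |G_s(Y_k)-k/n|\quad\text{if }Y_k\ge y_0,\qquad \hat\varepsilon_k=0\quad\text{otherwise}.$$

With $p=k/n$ and $\log_+=\max(\log,0)$, our bound for the MSE of $\hat\varepsilon_k$ is a multiple of

$$\psi_k(\varepsilon)=\frac{\{a(p)+b(\varepsilon,p)\}^2}{k},\qquad a(p)=p\log\frac1p,\qquad b(\varepsilon,p)=\frac{\varepsilon}{1+\varepsilon\log_+(\varepsilon/p)} .$$

Given a set $\mathcal K$ of candidate ranks, the smallest rank supplies a pilot estimate, which selects the final rank:

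$$\tilde\varepsilon=\hat\varepsilon_{\min\mathcal K},\qquad \hat k=\underset{k\in\mathcal K}{\operatorname{argmin}}\ \psi_k(\tilde\varepsilon),\qquad \hat\varepsilon=\hat\varepsilon_{\hat k}. \tag{1}$$

## 3 Limits of Quantile-Based Estimation

### 3.1 Preassigned Quantiles

**Theorem 1.** *In the model of Section 2, uniformly for $2\le r\le n$,*

$$R_n(r)\asymp\Big(\frac{n}{\log\log n}\Big)^{1/(2r-1)} .$$

*In particular, $R_n(r_n)$ stays bounded if and only if $\liminf r_n/\log n>0$.*

The exponent has a simple explanation. For small $\varepsilon$, the survival function behaves like $e^{-x}+\varepsilon/x$, and nearly all information on $\varepsilon$ lies in the upper tail of probability $m$. A level that misses $m$ by a factor $H$ costs a factor $H$ in MSE.

Up to logarithms, a loss of at most $H$ therefore requires two levels above $1/H$ to separate shape from scale, followed by ratios of at most $H^2$ between successive levels. The smallest level must be below $H^2/n$, beyond which shrinking the estimate to zero is good enough. Together these conditions give $H^{2r-1}\ge n$. For $r=5$, our construction uses the median and, up to logarithms, the levels $n^{-1/9}$, $n^{-3/9}$, $n^{-5/9}$ and $n^{-7/9}$.

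The proof also gives a price for robustness. For $2\le k\le\sqrt n$, every estimator that discards the $k-1$ largest observations has loss at least $c\sqrt{k\log k}$.

### 3.2 Sequentially Chosen Quantiles

**Theorem 2.** *There are absolute constants $k_0$ and $p_0$ such that the estimator (1) with $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[1,p_0n]$ satisfies $\mathcal L_n(\hat\varepsilon)\le C$.*

This estimator reads only the median, $X_{[k_0]}$ and $X_{[\hat k]}$. Three is the smallest possible number for deterministic selection rules that do not depend on the unit of time. Under such a rule the second rank cannot depend on the first value. By Theorem 1, two order statistics then lose at least $c(n/\log\log n)^{1/3}$.

### 3.3 Asymptotic Relative Efficiency

Exact constants can be obtained in the classical setting where the levels $\mathbf p=(p_1,\dots,p_r)$ and $\varepsilon>0$ are fixed as $n\to\infty$. Let $I$ be the Fisher information matrix for $(\varepsilon,\log\sigma)$. Let $I_{\mathbf p}$ be the information matrix after grouping the data at the population quantiles with these levels. Put

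$$\operatorname{eff}(\mathbf p,\varepsilon)=(I^{-1})_{11}\big/(I_{\mathbf p}^{-1})_{11},$$

with the singular case defined by (A-11). This is the asymptotic efficiency of the generalized least squares fit to the sample quantiles (cf. Ogawa, 1951). It bounds the efficiency of every consistent estimator that is a differentiable function of them. This includes the QB estimator under the conditions of Mendel and Fried (2025).

**Theorem 3.** *If $\eta\to0$ and $r/\log(1/\eta)\to\kappa\in[0,\infty]$, then*

$$\sup_{p_1,\dots,p_r}\ \inf_{\eta\le\varepsilon\le1/2}\operatorname{eff}(\mathbf p,\varepsilon)\ \longrightarrow\ \frac{2}{1+e^{1/(2\kappa)}},$$

*where the limit is $0$ for $\kappa=0$ and $1$ for $\kappa=\infty$.*

Asymptotically, guaranteeing an efficiency of 0.76 thus takes about 2.4 quantiles for each factor of ten in $1-\beta$. An efficiency of 0.9 takes about 5.7.

## 4 Summary and Conclusion

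The loss of the QB estimator near the ordinary Poisson process cannot be repaired by a better criterion or by any fixed number of preassigned quantiles. Over $\beta\in[1/2,1]$, the smallest loss with $r$ such quantiles has order $(n/\log\log n)^{1/(2r-1)}$. Choosing one rank from the data gives a bounded loss with only three order statistics.

The constants in Theorems 1 and 2, including the tuning constants, have not been evaluated, and $n^{1/9}$ grows slowly. The results are therefore compatible with the good median performance reported by Mendel and Fried (2025) for $n\le5000$. They concern the tail parameter of the homogeneous FPP with a given number of return times. The seasonal model is not covered.

## References

Barker, A. W. and Kordzakhia, N. (n.d.). Optimized quantile-based estimation of the parameters of a stable distribution. Journal article, listed in the Macquarie University research portal.

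Blender, R., Raible, C. C. and Lunkeit, F. (2015). Non-exponential return time distributions for vorticity extremes explained by fractional Poisson processes. *Q. J. R. Meteorol. Soc.* 141, 249–257.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Cahoy, D. O. (2013). Estimation of Mittag-Leffler parameters. *Commun. Statist. Simul. Comput.* 42, 303–315.

Dhull, M. S. and Kumar, A. (2026). Estimation and autoregressive modeling of Mittag-Leffler distributions with application in finance. arXiv:2601.06610.

Eubank, R. L. (1981). A density-quantile function approach to optimal spacing selection. *Ann. Statist.* 9, 494–500.

Gorenflo, R., Kilbas, A. A., Mainardi, F. and Rogosin, S. V. (2014). *Mittag-Leffler Functions, Related Topics and Applications.* Springer.

Kozubowski, T. J. (2001). Fractional moment estimation of Linnik and Mittag-Leffler parameters. *Math. Comput. Modelling* 34, 1023–1035.

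Laskin, N. (2003). Fractional Poisson process. *Commun. Nonlinear Sci. Numer. Simul.* 8, 201–213.

Lin, S., Kong, A. and Azencott, R. (2024). Multi-quantile estimators for the parameters of generalized extreme value distribution. arXiv:2412.04640.

Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.

McCulloch, J. H. (1986). Simple consistent estimators of stable distribution parameters. *Commun. Statist. Simul. Comput.* 15, 1109–1136.

Mendel, M. and Fried, R. (2025). Parameter estimation and seasonal modification of the fractional Poisson process with application to vorticity extremes over the North Atlantic. arXiv:2511.08081.

Ogawa, J. (1951). Contributions to the theory of systematic statistics, I. *Osaka Math. J.* 3, 175–213.

Repin, O. N. and Saichev, A. I. (2000). Fractional Poisson law. *Radiophys. Quantum Electron.* 43, 738–741.

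Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

## A Appendix

### A.1 Uniform Bounds for the Mittag-Leffler Distribution

Write $f_\varepsilon=-S_\varepsilon'$, let a dot denote $\partial/\partial\varepsilon$, and put

$$w_\varepsilon(x)=\partial_\varepsilon(\varepsilon x^{\varepsilon-1})=x^{\varepsilon-1}(1+\varepsilon\log x).$$

The following split into a light and a heavy tail parallels the one for nearly normal stable laws in Matsui (2005).

**Lemma 1.** *There is $x_0\ge e$ such that, for $\varepsilon\in[0,1/2]$, $x\ge x_0$ and $j=0,1,2$,*

$$(-1)^j\dot S_\varepsilon^{(j)}(x)\asymp x^{-j}w_\varepsilon(x),\qquad (-1)^jS_\varepsilon^{(j)}(x)-e^{-x}\asymp\varepsilon x^{\varepsilon-1-j}. \tag{A-1}$$

*For $j=0,1$, the ratios of the two sides tend to one as $\varepsilon\downarrow0$ and $x\to\infty$. For $0<x\le x_0$,*

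$$f_\varepsilon(x)\asymp x^{-\varepsilon},\qquad |\dot f_\varepsilon(x)|\le C(1+|\log x|)f_\varepsilon(x),\qquad x|f_\varepsilon'(x)|\le Cf_\varepsilon(x). \tag{A-2}$$

*Proof.* The Laplace transform of $S_\varepsilon$ is $z^{\beta-1}/(1+z^\beta)$ (Gorenflo et al., 2014). Invert it along the rays $\arg z=\pm3\pi/4$, on which $|1+z^\beta|\ge c(1+|z|^\beta)$. Differentiation gives

$$\dot S_\varepsilon^{(j)}(x)=-\frac1{2\pi i}\int e^{zx}\,\frac{z^{j+\beta-1}\log z}{(1+z^\beta)^2}\,dz .$$

Insert $(1+z^\beta)^{-2}=1+O(|z|^\beta)$ and use Hankel's formula $\frac1{2\pi i}\int e^{zx}z^{\beta-1}dz=x^{-\beta}/\Gamma(\varepsilon)$. Uniformly in $\varepsilon$ and $x\ge e$,

$$(-1)^j\dot S_\varepsilon^{(j)}(x)=x^{-\beta-j}\{A_j(\varepsilon)\log x+A_j'(\varepsilon)+O(x^{-1/2}\log x)\},\qquad A_j(\varepsilon)=\frac{\Gamma(\beta+j)}{\Gamma(\beta)\Gamma(\varepsilon)} .$$

The function $A_j$ is smooth, with $A_j(\varepsilon)\asymp\varepsilon$ and $A_j'(0)=j!$. For large $x$, the term in braces is therefore of order $1+\varepsilon\log x$. Its ratio to $1+\varepsilon\log x$ tends to $j!$ as $\varepsilon\to0$ and $x\to\infty$. This proves the claims on $\dot S_\varepsilon^{(j)}$. Integration in $\varepsilon$, starting from $S_0(x)=e^{-x}$, proves those on $S_\varepsilon^{(j)}$.

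Finally, $f_\varepsilon(x)=x^{-\varepsilon}E_{\beta,\beta}(-x^\beta)$, where $E_{\beta,\beta}(-y)$ is smooth and positive for $(\beta,y)\in[1/2,1]\times[0,x_0]$. This gives (A-2). ∎

Lemma 1 implies $S_\varepsilon(x)\le Cx^{-1/2}$ and $1-S_\varepsilon(x)\le Cx^{1/2}$. For all $x>0$ and $\varepsilon>0$, it also gives

$$\frac{|\dot f_\varepsilon|}{f_\varepsilon}+\frac{|\dot S_\varepsilon|}{xf_\varepsilon}\le C\Big(\frac1\varepsilon+|\log x|\Big),\qquad |\log x|\le C\log\frac{e}{\min(S_\varepsilon,1-S_\varepsilon)}, \tag{A-3}$$

$$\frac{x|f_\varepsilon'|}{f_\varepsilon}\le C+\frac{xe^{-x}}{f_\varepsilon}\le C+C\min\Big(x,\frac{x^3e^{-x}}{\varepsilon}\Big). \tag{A-4}$$

### A.2 Lower Bounds

We replace the selected order statistics by a censored sample, whose observations are independent. Let $P_0,P_1$ be two laws in the model, with densities $g_0,g_1$ and parameters satisfying $|\varepsilon_1-\varepsilon_0|=\delta$. Let $V$ be the complement in $(0,\infty)$ of at most two disjoint intervals $J_i$, and put

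$$\chi^2=\int_V\frac{(g_1-g_0)^2}{g_0}+\sum_i\frac{\{P_1(J_i)-P_0(J_i)\}^2}{P_0(J_i)} .$$

The next lemma adapts the constrained risk argument of Brown and Low (1996).

**Lemma 2.** *Suppose that, under $P_1$, all selected order statistics lie in $V$ with probability at least $3/4$. Then every function $T$ of them satisfies*

$$\mathrm E_1(T-\varepsilon_1)^2\ge\delta^2/16\qquad\text{or}\qquad \mathrm E_0(T-\varepsilon_0)^2\ge e^{-n\chi^2}\delta^2/16 .$$

*Proof.* Let $\mathcal E$ be the event that all selected order statistics lie in $V$ and $|T-\varepsilon_1|<\delta/2$. It is determined by the sample in which each observation in $J_i$ is replaced by the label $i$. The Cauchy-Schwarz inequality therefore gives $P_1(\mathcal E)^2\le(1+\chi^2)^nP_0(\mathcal E)$. If the first alternative fails, then $P_1(\mathcal E)\ge1/2$. Since $|T-\varepsilon_0|\ge\delta/2$ on $\mathcal E$, the second alternative follows. ∎

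To check the assumption, let $U_k$ be the true survival function evaluated at $X_{[k]}$. It is the $k$-th smallest of $n$ uniform variables. Markov's inequality, applied to $U_k$ and to the number of uniform variables below $u$, gives

$$P(U_k>u)\le\frac{k}{nu},\qquad P(U_k<u)\le\frac{nu}{k}. \tag{A-5}$$

By monotonicity, only the nearest selected rank on each side of a censored interval needs to be considered.

To bound $\chi^2$, let both scales be one and $\varepsilon_0,\varepsilon_1\le\varepsilon$, where $\varepsilon_0=\varepsilon$ or $\varepsilon\le1/4$. For $x\ge x_0$, Lemma 1 gives $|g_1-g_0|\le C\delta w_\varepsilon(x)/x$ and $g_0\ge e^{-x}+c\varepsilon_0x^{\varepsilon_0-2}$. By (A-2), the interval $(0,x_0)$ contributes at most $C\delta^2$. Hence, if $t\ge x_0$ and $\varepsilon\log t\le C$,

$$\int_0^t\frac{(g_1-g_0)^2}{g_0}\le\frac{C\delta^2e^t}{t^4},\qquad |S_{\varepsilon_1}(t)-S_{\varepsilon_0}(t)|\le\frac{C\delta}t,\qquad \int_t^\infty\frac{(g_1-g_0)^2}{g_0}\le\frac{C\delta^2}{\varepsilon t}, \tag{A-6}$$

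where the last bound requires $\varepsilon_0=\varepsilon$.

*Proof of Proposition 1.* Take $\delta=\frac12\sqrt{\varepsilon L/n}\le\varepsilon/2$, $\varepsilon_0=\varepsilon$ and $\varepsilon_1=\varepsilon-\delta$, and censor nothing. With $t=\max(L,x_0)$, (A-6) gives $\chi^2\le C\delta^2/(\varepsilon L)\le C/n$. Now apply Lemma 2. ∎

**Lemma 3.** *There are constants $c_1>0$, $B\ge1$ and $H_0$ with the following property. Let $H_0\le H\le n^{1/3}$ and $\Lambda=\log H$. If a function of preassigned order statistics has loss at most $c_1H$, then:*

1. *some selected level is at most $H^2/(n\Lambda)$;*
2. *for every $m\in[H/n,H^{-2}]$, some selected level lies in $(m/(BH),\,BmH)$;*
3. *at least two selected levels exceed $1/(H\Lambda\log\Lambda)$.*

*Proof.* We show that the failure of each statement forces a loss of at least $cH$.

*Statement 1.* Suppose all levels exceed $p=H^2/(n\Lambda)$. Put $t=\log(8/p)\asymp\log n$ and censor $(t,\infty)$. Take unit scales, $\varepsilon_0=0$ and $\varepsilon_1=\delta=c_2Ht/n$ with a small constant $c_2$. Then

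$$S_\delta(t)\le p/8+C\delta/t\le p/4,$$

so Lemma 2 applies by (A-5). By (A-6),

$$n\chi^2\le Cn\delta^2e^t/t^2\le Cc_2^2\Lambda\le\Lambda .$$

The loss is thus at least $\frac1{16}\min\{\delta^2/v_n(\delta),\ \delta^2/(Hv_n(0))\}$. This is at least $cH$, because $\delta\asymp H\varepsilon_*$, $v_n(\delta)\le CH\varepsilon_*^2$ and $v_n(0)\le\varepsilon_*^2$.

*Statement 2.* Choose $\varepsilon$ with $\varepsilon/L=m$. It is small and at least $\varepsilon_*$. Take unit scales and

$$\varepsilon_0=\varepsilon,\qquad\varepsilon_1=\varepsilon-\delta,\qquad\delta=\tfrac12\sqrt{H\varepsilon L/n}\le\varepsilon/2 .$$

Censor $J=(t_1,t_2)$, where $t_1=\log(1/(mH))$ and $t_2=LH$. Since $H\le m^{-1/2}$, we have $L/2\le t_1\le2L$ and $\varepsilon\log t_2\le1$. By (A-1), for $i=0,1$,

$$S_{\varepsilon_i}(t_1)\asymp mH,\qquad S_{\varepsilon_i}(t_2)\asymp m/H,$$

and so $P_0(J)\ge cmH$. If $B$ is large and no level lies in the stated interval, Lemma 2 applies by (A-5). By (A-6),

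$$\chi^2\le C\delta^2\Big(\frac1{mHL^4}+\frac1{mHL^2}+\frac1{\varepsilon LH}\Big)\le\frac Cn .$$

The loss is at least $c\delta^2/v_n(\varepsilon)\ge cH$.

*Statement 3.* Suppose at most one level exceeds $p=1/(H\Lambda\log\Lambda)$. We use the unknown scale to make this level uninformative. If it exists and lies in $[40p,1-40p]$, call it $\alpha$ and put $\tau=20p$. Otherwise put $\alpha=1/2$ and $\tau=800p$. In both cases $2\tau\le\alpha\le1-2\tau$, and every selected level other than $\alpha$ is within $\tau/20$ of $0$ or $1$.

Take $\varepsilon=1/\Lambda$, so that $L=\log\Lambda$, and let

$$\delta^2=H\varepsilon L/n=1/(np\Lambda^2).$$

Then $\delta\le n^{-1/3}$, $\Lambda\le\log n$ and $p\ge n^{-1/3}(\log n)^{-2}$. For $s\in[\varepsilon-\delta,\varepsilon]$, define $Q_s$ by $S_s(Q_s)=\alpha$ and put $\sigma(s)=Q_\varepsilon/Q_s$. Let $P_0$ and $P_1$ have parameters $(s,\sigma(s))$ with $s=\varepsilon$ and $s=\varepsilon-\delta$, respectively. Both laws give probability $\alpha$ to $(Q_\varepsilon,\infty)$. By (A-3),

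$$|\partial_s\log\sigma(s)|=\frac{|\dot S_s(Q_s)|}{Q_sf_s(Q_s)}\le C\Lambda,$$

and hence $|\log\sigma(s)|\le1$.

Let $U$ be the survival function of $P_1$, and keep

$$V=\{U\le\tau\}\cup\{|U-\alpha|\le20/\sqrt n\}\cup\{U\ge1-\tau\}.$$

By Markov's inequality for $U_k$, $1-U_k$ and $(U_k-k/n)^2$, some selected order statistic falls outside $V$ with $P_1$-probability at most $1/20+2/20+1/400<1/4$.

The log-likelihood ratio $\lambda=\log(g_1/g_0)$ is, up to sign, the integral over $s$ of

$$\frac{\dot f_s(y)}{f_s(y)}-\Big(1+\frac{yf_s'(y)}{f_s(y)}\Big)\partial_s\log\sigma(s),\qquad y=x/\sigma(s).$$

By (A-4), the factor in parentheses is $O(L)$ everywhere and $O(1)$ for $y\notin(x_0,2L)$. The latter case covers both tails of $V$. Indeed, $U\le\tau$ implies $y\ge c\varepsilon/\tau\ge cHL$, and $U\ge1-\tau$ implies $y\le x_0$.

By (A-3), we obtain $|\lambda|\le C\delta\log(1/\min(U,1-U))$ on the tails and $|\lambda|\le C\delta\Lambda L$ on the middle part of $V$. Since $U$ is uniform under $P_1$, for $j=1,2$,

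$$\mathrm E_1\big[|\lambda|^je^{|\lambda|};V\big]\le C(\delta\Lambda)^j(\tau+L^jn^{-1/2})\le C(\delta\Lambda)^j\tau .$$

The case $j=2$ bounds $\int_V(g_1-g_0)^2/g_0=\mathrm E_1[4\sinh^2(\lambda/2);V]$. The case $j=1$ bounds $\int_V|g_1-g_0|$.

The two censored intervals lie on opposite sides of $Q_\varepsilon$, and the two laws give each side the same mass. Therefore

$$|P_1(J_i)-P_0(J_i)|\le\int_V|g_1-g_0|\le C\delta\Lambda\tau .$$

As $P_1(J_i)\ge\tau/2$, also $P_0(J_i)\ge\tau/4$. Altogether $\chi^2\le C\delta^2\Lambda^2\tau\le C/n$, and Lemma 2 gives a loss of at least $c\delta^2/v_n(\varepsilon)=cH$. ∎

*Proof of the lower bound in Theorem 1.* Put $H=(n/\log\log n)^{1/(2r-1)}/(2B)$. If $H<H_0$, Proposition 1 suffices. Otherwise, suppose that $r$ order statistics achieve a loss of at most $c_1H$, and define

$$d_j=\frac{(BH)^{-2(j-2)}}{H\Lambda\log\Lambda},\qquad j=2,\dots,r .$$

We claim that $d_r\le H^2/(n\Lambda)$. If $d_j/(BH)<H/n$ for some $j<r$, then $d_r\le d_{j+1}<1/n$ and the claim holds. Otherwise, statement 2 with $m=d_j/(BH)$ puts a level in each of the $r-2$ intervals $(d_{j+1},d_j)$. Statement 3 puts two further levels above $d_2$. All $r$ levels then exceed $d_r$, and statement 1 proves the claim.

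The claim implies $n\le(BH)^{2r-1}\log\Lambda$. Since $\log\Lambda\le\log\log n$, this contradicts the choice of $H$. ∎

The bound for discarding $k-1$ observations follows from statement 1 with $H=\frac12\sqrt{k\log k}$ when $k$ is large, and from Proposition 1 otherwise.

### A.3 Upper Bounds

The estimators are scale invariant, so let $\sigma=1$. The median $M_\varepsilon$ is smooth and positive on $[0,1/2]$, and

$$\dot G_\varepsilon(y)=\dot S_\varepsilon(x)-xf_\varepsilon(x)\dot M_\varepsilon/M_\varepsilon,\qquad x=M_\varepsilon y .$$

By (A-1), $xf_\varepsilon(x)/w_\varepsilon(x)\le x^2e^{-x}+C/\log x$, which tends to zero uniformly in $\varepsilon$. Since $G_0(y)=2^{-y}$, there is $y_0\ge e$ with

$$\dot G_\varepsilon(y)\asymp w_\varepsilon(y),\qquad G_\varepsilon(y)-2^{-y}\asymp\varepsilon y^{\varepsilon-1}\qquad(y\ge y_0). \tag{A-7}$$

**Lemma 4.** *Let $p=k/n\le p_0$, where $p_0$ is a sufficiently small constant, and put $W_k=\min\{|\log(G_\varepsilon(Y_k)/p)|,\log(1/p)\}$. Then*

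$$P(W_k>z)\le C\exp\{-ck\min(z,z^2)\}\qquad(z>0). \tag{A-8}$$

*Moreover, with $D_k=CW_ke^{CW_k}$ for a suitable $C$,*

$$|\hat\varepsilon_k-\varepsilon|\le D_k\{a(p)+\min(\varepsilon,\hat\varepsilon_k)\},\qquad |\hat\varepsilon_k-\varepsilon|\le D_k\{a(p)+b(\varepsilon,p)\}. \tag{A-9}$$

*Proof.* Write $\ell=\log(1/p)$, $W=W_k$, $y=Y_k$ and $a=a(p)$.

For (A-8), we may assume $z<\ell$. For $x\ge x_0$, (A-1) gives $xf_\varepsilon\le xe^{-x}+CS_\varepsilon$ and $e^{-x}\le S_\varepsilon$. Hence $xf_\varepsilon\le CS_\varepsilon\log(e/S_\varepsilon)$, and by (A-2) this also holds for $x\le x_0$. Thus $\log\log(e/S_\varepsilon(x))$ is Lipschitz in $\log x$, uniformly in $\varepsilon$.

We have $G_\varepsilon(y)=S_\varepsilon(X_{[k]}e^{-\xi})$ with $\xi=\log(X_{[\lceil n/2\rceil]}/M_\varepsilon)$. Consequently, $W>z$ implies $|\log(U_k/p)|>z/2$ or $|\xi|\ge cz/\ell$. By the binomial Chernoff bounds, the first event has probability at most $2\exp\{-ck\min(z,z^2)\}$. The density is bounded below near the median, so Hoeffding's inequality bounds the probability of the second by $C\exp(-cnz^2/\ell^2)$. Since $n/\ell^2\ge k$, (A-8) follows.

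We turn to (A-9). If $W=\ell$ or $y<y_0$, then $pe^W\ge2^{-y_0}$ and $W\ge1$. In this case $D_ka\ge1$ and there is nothing to prove.

Otherwise, let $s$ lie between $\varepsilon$ and $\hat\varepsilon_k$. Then $u=G_s(y)$ lies between $G_\varepsilon(y)$ and $p$, and (A-7) leaves two cases:

- If $u\le2^{1-y}$, then $y\le\log_2(2/u)$, so $u/\dot G_s(y)\le Cuy\le Ce^Wa$.
- If $u>2^{1-y}$, then $u\le Csy^{s-1}$, so $u/\dot G_s(y)\le Cs/(1+s\log y)$.

In both cases,

$$\partial_s\log G_s(y)\ge\frac{c}{e^Wa+\min(s,1/\log y)} .$$

The total increment of $\log G_s(y)$ over these $s$ is at most $W$. Bounding the minimum by $s$ and integrating gives

$$\Big|\log\frac{\hat\varepsilon_k+e^Wa}{\varepsilon+e^Wa}\Big|\le CW,$$

which proves the first bound in (A-9). Bounding it by $1/\log y$ gives $|\hat\varepsilon_k-\varepsilon|\le CW(e^Wa+1/\log y)$. Moreover, $pe^W\ge G_\varepsilon(y)\ge c\varepsilon/y$ implies $\log_+(\varepsilon/p)\le C(1+W)\log y$. As $b(\varepsilon,p)\asymp\min\{\varepsilon,1/\log_+(\varepsilon/p)\}$, the two estimates together prove the second bound. ∎

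By (A-8), there is $k_0$ such that $\mathrm E(\sqrt kD_k)^8\le C$ and $\mathrm E(1+D_k)^{24}\le C$ whenever $k_0\le k\le p_0n$.

**Lemma 5.** *Let $\mathcal K\subset[k_0,p_0n]$, with successive ranks differing by a factor of at least two. Put $\psi_{\min}=\min_{k\in\mathcal K}\psi_k(\varepsilon)$. Then the estimator (1) satisfies $\mathrm E(\hat\varepsilon-\varepsilon)^4\le C\psi_{\min}^2$.*

*Proof.* Let $\Theta=1+D_{\min\mathcal K}$. By (A-9), the ratio $(\tilde\varepsilon+a(p))/(\varepsilon+a(p))$ lies in $[1/\Theta,\Theta]$ at the smallest level, and hence at every candidate level.

Since $1/b(s,p)=1/s+\log_+(s/p)$, the function $\log b(s,p)$ is 1-Lipschitz in $\log s$ on $(0,1/2]$. Also $a(p)+b(s,p)\asymp a(p)+b(\max(s,a(p)),p)$. Therefore $\psi_k(\tilde\varepsilon)$ and $\psi_k=\psi_k(\varepsilon)$ differ by a factor of at most $C\Theta^2$. In particular, $\hat k=k$ implies $\psi_k\le C\Theta^4\psi_{\min}$. By (A-9) and the Cauchy-Schwarz inequality,

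$$\mathrm E(\hat\varepsilon-\varepsilon)^4\le\sum_{k\in\mathcal K}\mathrm E\Big[\Big(\frac{C\Theta^4\psi_{\min}}{\psi_k}\Big)^3(\sqrt kD_k)^4\psi_k^2\Big]\le C\psi_{\min}^3\sum_{k\in\mathcal K}\frac1{\psi_k}.$$

Now $n\psi_k\asymp p\log^2(1/p)+b(\varepsilon,p)^2/p$. From one rank to the next larger one, the first term increases and the second decreases, each by a factor of at least $1.1$. Splitting the sum according to which term is larger gives two geometric series. Hence $\sum_k1/\psi_k\le C/\psi_{\min}$. ∎

We have $p\log^2(1/p)\le C\max(p,m)L^2$ and $b(\varepsilon,p)\le\varepsilon$. For any $K\ge1$, it follows that

$$m/K\le k/n\le Km\quad\Longrightarrow\quad\psi_k(\varepsilon)\le CK\varepsilon L/n. \tag{A-10}$$

*Proof of Theorem 2.* If $\varepsilon\ge\varepsilon_*$, then $1/n\le m\le1$. Some candidate level is then within a constant factor of $m$, and (A-10) gives $\psi_{\min}\le Cv_n(\varepsilon)$. If $\varepsilon<\varepsilon_*$, then $\psi_{k_0}(\varepsilon)\le C\varepsilon_*^2\le Cv_n(\varepsilon)$. Lemma 5 completes the proof. ∎

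*Proof of the upper bound in Theorem 1.* Fix a large constant $K_0$ and define $K$ by

$$K^{2r-1}\log\log K=n .$$

It suffices to treat those $r$ for which $K\ge K_0$. The largest such $r$ has $K\le K_0^2$, and additional order statistics can be ignored. Since $n\le K^{2r}$, we have $\log\log n\le(1+\log2r)\log\log K$. Hence $K\le C(n/\log\log n)^{1/(2r-1)}$, and it remains to achieve a loss of at most $CK$.

With $\Lambda=\log K$, select the median and the ranks

$$k_j=\lceil np_j\rceil,\qquad p_j=\frac{K^{-(2j-3)}}{\Lambda\log\Lambda},\qquad j=2,\dots,r .$$

Lemma 5 applies to $\mathcal K=\{k_2,\dots,k_r\}$. We have $np_r=K^2/\Lambda$ and $K\le n^{1/3}$. Thus $a_r=a(k_r/n)$ satisfies $a_r^2/k_r\asymp K^2\varepsilon_*^2/\Lambda$.

For a large constant $B_1$, put $t=B_1K\varepsilon_*$ and use the thresholded estimator $T=\hat\varepsilon\,\mathbf 1\{\tilde\varepsilon>t\}$. Its MSE is

$$\varepsilon^2P(\tilde\varepsilon\le t)+\mathrm E[(\hat\varepsilon-\varepsilon)^2;\tilde\varepsilon>t].$$

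On $\{\tilde\varepsilon\le t\}$, (A-9) gives $\varepsilon\le t+D_{k_r}(a_r+t)$. The right-hand side has second moment at most $Ct^2$. The first term of the MSE is therefore at most $C\min(\varepsilon,t)^2\le CKv_n(\varepsilon)$. For the second term, we distinguish three cases.

(I) Let $\varepsilon<t/2$. Then $\psi_{\min}\le(a_r+t)^2/k_r\le Ct^2$. By (A-9), $\tilde\varepsilon>t$ requires $W_{k_r}\ge c\min(1,t/a_r)$. Hence (A-8) gives

$$P(\tilde\varepsilon>t)\le C\exp\{-c\min(K^2/\Lambda,B_1^2\Lambda)\},$$

where $c$ does not depend on $B_1$. For large $B_1$ this is at most $CK^{-2}$. Lemma 5 and the Cauchy-Schwarz inequality bound the second term by $Ct^2/K\le CKv_n(\varepsilon)$.

(II) Let $\varepsilon\ge t/2$ and $m\le Kp_2$. Then $m\ge K/n\ge p_r/K$. The intervals $[p_j/K,Kp_j]$ cover $[p_r/K,Kp_2]$, so (A-10) gives $\psi_{\min}\le CKv_n(\varepsilon)$.

(III) Let $\varepsilon\ge t/2$ and $m>Kp_2$. Then $\log_+(n\varepsilon/k_2)\ge\Lambda/2$, and

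$$n\psi_{k_2}(\varepsilon)\le C\varepsilon L+CK\varepsilon\,\frac{\varepsilon\Lambda\log\Lambda}{(1+\varepsilon\Lambda)^2} .$$

If $\varepsilon\le\Lambda^{-1/2}$, the fraction is at most $\log\Lambda\le2L$. Otherwise it is at most $\Lambda^{-1/2}\log\Lambda\le CL$. Again $\psi_{\min}\le CKv_n(\varepsilon)$.

In cases (II) and (III), Lemma 5 bounds the second term by $CKv_n(\varepsilon)$. ∎

### A.4 Maximin Efficiency

Let $\varphi=\dot f_\varepsilon/f_\varepsilon$ and $\zeta=-1-xf_\varepsilon'/f_\varepsilon$ be the scores for $\varepsilon$ and $\log\sigma$. Regard them as elements of $L^2(0,1)$ through $u=S_\varepsilon(x)$. Let $\Pi$ average a function over each cell into which the levels divide $(0,1)$. Then $I$ and $I_{\mathbf p}$ are the Gram matrices of $(\varphi,\zeta)$ and $(\Pi\varphi,\Pi\zeta)$, so

$$\operatorname{eff}(\mathbf p,\varepsilon)=\frac{\min_h\|\Pi(\varphi-h\zeta)\|^2}{\min_h\|\varphi-h\zeta\|^2}. \tag{A-11}$$

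In particular, adding levels never lowers the efficiency.

**Lemma 6.** *Suppose $1/2$ is a level, and let $[u_-,u_+]$ be the cell containing $m$. As $\varepsilon\to0$, uniformly over all such sets of levels,*

$$\operatorname{eff}(\mathbf p,\varepsilon)=\frac{m-2u_-+u_-u_+/m}{u_+-u_-}+o(1). \tag{A-12}$$

*Proof.* We first show that $\|\varepsilon\varphi-\mathbf 1_{(0,m)}\|^2=o(m)$. Fix $\gamma\in(0,1/2)$ and put $x_\pm=(1\pm\gamma)L$. By Lemma 1, the integral of $(\varepsilon\dot f_\varepsilon)^2/f_\varepsilon$ is

- at most $C\varepsilon^2e^{x_-}=C\varepsilon^{1+\gamma}$ over $(0,x_-)$;
- at most $C\gamma m$ over $(x_-,x_+)$;
- at most $C\varepsilon/L^2$ over $(L^2,\infty)$.

Lemma 1 also shows that $\varepsilon\varphi\to1$ uniformly for $x\in[x_+,L^2]$, that $S_\varepsilon(x_+)\sim m/(1+\gamma)$, and that $S_\varepsilon(L^2)=o(m)$. The squared norm is thus at most $(C\gamma+o(1))m$, and $\gamma$ is arbitrary.

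Next, the first inequality in (A-4), together with $f_\varepsilon\ge e^{-x}$ for $x\ge x_0$, gives $\|\zeta\|_4\le C$. By Hölder's inequality,

$$|\langle\Pi\mathbf 1_{(0,m)},\Pi\zeta\rangle|\le m^{3/4}\|\zeta\|_4=o(\sqrt m).$$

Since $1/2$ is a level, $\|\Pi\zeta\|\ge|\int_0^{1/2}\zeta\,du|=M_\varepsilon f_\varepsilon(M_\varepsilon)\ge c$. It follows that

$$\varepsilon^2\min_h\|\Pi(\varphi-h\zeta)\|^2=\|\Pi\mathbf 1_{(0,m)}\|^2+o(m)=u_-+\frac{(m-u_-)^2}{u_+-u_-}+o(m).$$

With the identity in place of $\Pi$, the same argument gives $m+o(m)$. Taking the ratio proves (A-12). ∎

For $u_->0$, the fraction in (A-12) is smallest at $m=\sqrt{u_-u_+}$, where it equals

$$\frac{2}{1+\sqrt{u_+/u_-}}. \tag{A-13}$$

*Proof of Theorem 3.* As $\varepsilon$ ranges over $[\eta,1/\log(1/\eta)]$, the value $\log m$ covers an interval of length $(1+o(1))\log(1/\eta)$. Any $r$ levels leave a gap $(u_-,u_+)$ in this range of $m$ with

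$$\log\frac{u_+}{u_-}\ge(1+o(1))\frac{\log(1/\eta)}{r+1}.$$

Add $u_-$, $u_+$ and $1/2$ as levels, and choose $\varepsilon$ with $m=\sqrt{u_-u_+}$. Lemma 6 and (A-13) show that the upper limit in Theorem 3 is at most $2/(1+e^{1/(2\kappa)})$. This also settles the case $\kappa=0$.

For the converse, let $\kappa>0$, and fix $\rho>e^{1/\kappa}$ and $\gamma>0$. Use the levels $\frac12\rho^{-j}$, $j=0,1,\dots$, down to the first one below $\eta/\log(1/\eta)$. Their number is $(1+o(1))\log(1/\eta)/\log\rho$, so the number of unused levels tends to infinity. By Lemma 6 and (A-13), there is $\varepsilon'>0$, independent of $\eta$, such that the efficiency is at least $2/(1+\sqrt\rho)-\gamma$ for $\varepsilon\in[\eta,\varepsilon']$.

On $[\varepsilon',1/2]$, the pair $(\varphi,\zeta)$ depends continuously on $\varepsilon$ in $L^2$, by (A-3), (A-4) and dominated convergence. The two scores are linearly independent, because $\varphi$ is unbounded while $\zeta$ is bounded and nonzero. Averaging over $N$ equal cells converges to the identity uniformly on compact subsets of $L^2$. A fixed number of additional equidistant levels therefore gives efficiency at least $1-\gamma$ on $[\varepsilon',1/2]$. Letting $\gamma\downarrow0$ and $\rho\downarrow e^{1/\kappa}$ completes the proof. ∎
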